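# The PRASS Generalisation Bound: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse robust learning trains a model against random input perturbations by minimising the entropic value-at-risk (EVaR) of its loss. The main theorem of the PRASS framework [Zhang *et al.*, 2024, Theorem 1] bounds the gap between this risk and a Monte Carlo estimate built from $N$ inputs with $M$ perturbations each. We show that **the theorem is false as printed**, so it has no proof at full strength. We give a short proof of a corrected bound that holds for all parameter values and contains a necessary term of order $1/M$. The only result we import is McDiarmid's inequality, used once. The printed inequality follows, with its exact constants, under a condition on the scale of the loss and for $M$ at least of order $\sqrt N$. Explicit counterexamples show that neither condition can be dropped and that the order $\sqrt N$ is optimal.

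## 1 Introduction

A model exposed to sensor noise or other random corruptions should perform well on most perturbed copies of an input. Zhang *et al.* [2024] measure this by EVaR. Their Theorem 1 asserts that, for a $\Gamma$-Lipschitz loss with values in $[0,c]$, with probability at least $1-\delta$ every hypothesis $f\in\mathcal F$ satisfies

$$
r_{\mathcal D}(f)-R_{N,M}(f)\le \frac{2e^{\zeta(c+\Gamma)}}{\zeta}\,\overline{\mathrm{Rad}}+3e^{c\zeta}\sqrt{\frac{\ln(1/\delta)}{2N}}. \tag{P}
$$

Here $r_{\mathcal D}$ is the expected EVaR, $R_{N,M}$ is its estimate at tilt $\zeta$, and $\overline{\mathrm{Rad}}$ is an averaged Rademacher complexity (see Section 3). Two obstacles prevent (P) from holding in general.

Firstly, $R_{N,M}$ takes the logarithm of an average of $M$ terms, which biases it downwards. More inputs do not reduce this bias, yet the right-hand side of (P) can tend to zero as $N$ grows.

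Secondly, the last term of (P) does not scale with the loss. Multiplying the loss by $\lambda$ and dividing $\zeta$ by $\lambda$ multiplies the left-hand side by $\lambda$ and leaves that term unchanged.

This note makes three contributions. **(C1)** We prove a corrected bound for all $N,M,c,\zeta$ from two lemmas, each proved here in a paragraph (Theorem 1). **(C2)** We recover (P) verbatim under two explicit conditions (Corollary 1), and give two variants that need no lower bound on $M$ (Proposition 1). **(C3)** We show that each obstacle alone refutes the unrestricted statement (Propositions 2 and 3).

## 2 Related Work

**Generalisation under Random Perturbations.** The closest earlier proof is that of Wang *et al.* [2021, Theorem 2], for the plain average of the perturbed losses, where no bias occurs. They treat the perturbations of one input as a single block, and we follow them in this. Zhang *et al.* [2024] prepare for (P) by quoting the textbook Rademacher bound and the contraction principle. They defer the proof to an appendix that is absent from the proceedings text, and we have not seen it.

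**Rademacher Bounds.** Symmetrisation and contraction are classical [Ledoux and Talagrand, 1991]. Our Lemma 1 uses the coordinate-by-coordinate argument found in Meir and Zhang [2003] and Shalev-Shwartz and Ben-David [2014]. We recall the idea of concentrating the deviation and its penalty together from work on Rademacher penalties [Koltchinskii, 2001; Bartlett *et al.*, 2002]. Deleting one coordinate of a Rademacher average is a device from self-bounding arguments [Boucheron *et al.*, 2003].

**Nested and Tilted Estimators.** A bias of order $1/M$ is well known for smooth functions of an inner sample mean [Hu *et al.*, 2020, Lemma 3.1]. Sadana *et al.* [2024] study the optimism of the empirical entropic risk. The pooled estimator in Section 4.3 is, up to an additive constant, a tilted empirical risk [Li *et al.*, 2023], whose generalisation is analysed by Aminian *et al.* [2024].

We do not claim these techniques as new. The simplification lies in how they are combined. The route of Wang *et al.*, like the textbook bound quoted for (P), concentrates two random quantities separately and takes a union bound. This gives the confidence term $3c\sqrt{\ln(2/\delta)/(2N)}$, which does not match the $\ln(1/\delta)$ in (P). We concentrate *one* quantity, need *no union bound*, and obtain $2c\sqrt{\ln(1/\delta)/(2N)}$. The saving from 3 to 2 is what absorbs the bias when we recover (P).

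## 3 Preliminaries

**Learning Setting.** Let $\mathcal F$ be a nonempty class of real-valued hypotheses. The loss $\mathcal L$ takes values in $[0,c]$ and is $\Gamma$-Lipschitz in its first argument, with $c,\Gamma>0$. Suprema over $\mathcal F$ are assumed measurable, as is automatic for countable $\mathcal F$.

A *block* $Z=(\mathbf x,y,\mathbf x'_1,\dots,\mathbf x'_M)$ consists of a pair $(\mathbf x,y)\sim\mathcal D$ and $M$ conditionally independent draws from a perturbation law $p(\cdot\mid\mathbf x)$. The sample consists of $N$ independent blocks $Z_i=(\mathbf x_i,y_i,\mathbf x'_{i,1},\dots,\mathbf x'_{i,M})$.

**Rademacher Complexity.** For real numbers $a_i(f)$ and independent uniform signs $\sigma_i$, write

$$
\mathrm{Rad}[a_i(f)]=\frac1N\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^N\sigma_i a_i(f)\in[0,\infty],
\qquad
\overline{\mathrm{Rad}}=\frac1M\sum_{m=1}^M\mathrm{Rad}[f(\mathbf x'_{i,m})].
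$$

For $\zeta>0$ and $\delta\in(0,1)$ we abbreviate

$$
B=e^{\zeta c},\qquad \varepsilon=\sqrt{\ln(1/\delta)/(2N)}.
$$

**Bounded Differences.** We use the inequality of McDiarmid [1989] in the following form. Suppose that a function $W$ of $N$ independent variables changes by at most $d/N$ when any one variable is changed. Then $W\le\mathbb EW+d\varepsilon$ with probability at least $1-\delta$.

## 4 Methodology

We split the gap $r_{\mathcal D}-R_{N,M}$ into a fluctuation $\mathbb ER_{N,M}-R_{N,M}$ and a bias $r_{\mathcal D}-\mathbb ER_{N,M}$. The first concerns an ordinary average of independent blocks. The second is deterministic, so it can be bounded for one hypothesis at a time. Complete proofs are in the Appendix.

### 4.1 The Risk and Its Estimate

**Definition 1.** For $\gamma\in(0,1]$, the expected EVaR [Ahmadi-Javid, 2012] and its estimate at tilt $\zeta>0$ are

$$
r_{\mathcal D}(f)=\mathbb E_{(\mathbf x,y)}\inf_{t>0}\frac1t\ln\frac{\mathbb E_{\mathbf x'\sim p(\cdot\mid\mathbf x)}\,e^{t\mathcal L(f(\mathbf x'),y)}}{\gamma},
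\qquad
R_{N,M}(f)=\frac1N\sum_{i=1}^N\frac1\zeta\ln\frac{u_f(Z_i)}{\gamma},
$$

where

$$
u_f(Z)=\frac1M\sum_{m=1}^M e^{\zeta\mathcal L(f(\mathbf x'_m),y)}\in[1,B].
$$

Two conventions need comment. The source does not quantify $\zeta$, and we take it to be any fixed positive number. Our first counterexample applies even when $\zeta$ is the exact minimiser in EVaR.

The source also alternates between $\gamma$ and $1-\gamma$ in the denominator of EVaR. We use the one that matches its estimator. Both counterexamples cover $\gamma=1/2$, where the two readings agree.

### 4.2 Theoretical Generalisation Analysis

The first lemma says that smaller increments give smaller complexity.

**Lemma 1.** *If $|a_i(f)-a_i(g)|\le|b_i(f)-b_i(g)|$ for all $i$ and all $f,g\in\mathcal F$, then $\mathrm{Rad}[a_i(f)]\le\mathrm{Rad}[b_i(f)]$.*

The second contains the only concentration step.

**Lemma 2.** *Let $Z,Z_1,\dots,Z_N$ be i.i.d., and let each $h_f$ take values in $[0,b]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

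$$
\mathbb Eh_f(Z)-\frac1N\sum_{i=1}^N h_f(Z_i)\le2\,\mathrm{Rad}[h_f(Z_i)]+2b\varepsilon.
$$

Applying both to $h_f=\zeta^{-1}\ln u_f$ and adding the bias gives the main result.

**Theorem 1.** *For all $N,M\ge1$, $\zeta>0$, $\gamma\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
r_{\mathcal D}(f)-R_{N,M}(f)\le 2\Gamma e^{\zeta c}\,\overline{\mathrm{Rad}}+2c\sqrt{\frac{\ln(1/\delta)}{2N}}+\frac{e^{\zeta c}-1}{\zeta M}. \tag{1}
$$

**Corollary 1.** *With probability at least $1-\delta$, inequality (P) holds for every $f\in\mathcal F$, provided that*

$$
c\le e^{\zeta c}\qquad\text{and}\qquad M\ge\frac1\zeta\sqrt{\frac{2N}{\ln(1/\delta)}}. \tag{2}
$$

The first condition is automatic if $c\le1$ or $\zeta\ge1/e$. The new term in (1) does not involve $\mathcal F$. Hence the qualitative conclusion drawn from (P) survives: network size enters the bound only through the ordinary Rademacher complexity.

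### 4.3 Removing the Condition on $M$

The bias term disappears if the inner average is exact, or if the logarithm is taken after averaging over inputs.

**Proposition 1.** *Let $M\ge1$ be arbitrary.*

*(i) Suppose that the additive perturbation is uniform on a fixed list $\boldsymbol\delta_1,\dots,\boldsymbol\delta_M$, and that the sample enumerates it: $\mathbf x'_{i,m}=\mathbf x_i+\boldsymbol\delta_m$. Then Theorem 1 holds without its last term, and implies (P) whenever $c\le e^{\zeta c}$.*

*(ii) Under the sampling of Section 3, put $\widetilde R(f)=\zeta^{-1}\ln\big(\frac1{\gamma N}\sum_i u_f(Z_i)\big)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
r_{\mathcal D}(f)-\widetilde R(f)\le2\Gamma B\,\overline{\mathrm{Rad}}+\frac{2(B-1)}{\zeta}\,\varepsilon.
$$

*This is at most the right-hand side of (P) if $c\le3/2$ or $\zeta\ge2/3$.*

## 5 Counterexamples

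**Setup.** Both examples have inputs in $\mathbb R$, labels in $\{1,2\}$ and loss $\mathcal L(a,y)=c\min\{1,|a-y|\}$, which is a scaled 0–1 loss on labels. The class $\mathcal F$ consists of one classifier $f$. Thus $\overline{\mathrm{Rad}}=0$, and (P) reads

$$
r_{\mathcal D}(f)-R_{N,M}(f)\le3B\varepsilon.
$$

### 5.1 Too Few Perturbations

**Proposition 2.** *Fix $\gamma,\delta\in(0,1)$. There is a problem with $c=\Gamma=1$, and with $\zeta$ attaining the infimum in EVaR, in which the probability of (P) tends to zero whenever $N\to\infty$ and $M=o(\sqrt N)$.*

*Proof.* Choose $q\in(0,1/2)$ with $2\sqrt{q(1-q)}=\gamma$. Let $(\mathbf x,y)=(0,1)$ always, and let $\mathbf x'$ be uniform on $[-1,1]$. Let $f$ equal $2$ above $1-2q$ and $1$ elsewhere. The loss is then Bernoulli with mean $q$. By the AM–GM inequality,

$$
(1-q+qe^t)/\gamma\ge e^{t/2},
$$

with equality at $t=\zeta:=\ln\frac{1-q}{q}>0$. Hence $r_{\mathcal D}(f)=1/2$, and $\zeta$ attains the infimum.

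The variable $u=u_f(Z)\in[1,B]$ has mean $\mu=1-q+qB$ and variance $q(1-q)(B-1)^2/M$. Taylor's theorem on $[1,B]$ gives

$$
\ln u\le\ln\mu+\frac{u-\mu}{\mu}-\frac{(u-\mu)^2}{2B^2}.
$$

Since $\zeta^{-1}\ln(\mu/\gamma)=1/2$, taking expectations yields

$$
r_{\mathcal D}(f)-\mathbb ER_{N,M}(f)\ge\frac\kappa M,
\qquad
\kappa=\frac{q(1-q)(B-1)^2}{2\zeta B^2}>0. \tag{3}
$$

If $M=o(\sqrt N)$, then eventually $3B\varepsilon\le\kappa/(2M)$, so (P) forces $R_{N,M}-\mathbb ER_{N,M}\ge\kappa/(2M)$. Up to an additive constant, $R_{N,M}$ is an average of $N$ independent variables in $[0,1]$, so its variance is at most $1/(4N)$. By Chebyshev's inequality, (P) has probability at most $M^2/(\kappa^2N)\to0$. ∎

For instance, take $\gamma=1/2$, $M=1$, $N=10^6$ and $\delta=0.05$. Then $r_{\mathcal D}=0.5$ and $\mathbb ER_{N,1}<0.34$, while (P) claims a gap below $0.06$. It therefore holds with probability at most $2.5\times10^{-5}$, against the claimed $0.95$.

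Letting $N\to\infty$ for fixed $M$, inequality (3) also shows that the order $1/M$ in Theorem 1 is optimal.

### 5.2 Large Losses

**Proposition 3.** *For $\gamma=1/2$, $c=200$, $\zeta=1/100$, $N=1$ and $\delta=1/4$, there is a problem in which (P) fails with probability at least $1/2$ for every $M$.*

*Proof.* Let $f\equiv1$ and let $y$ be uniform on $\{1,2\}$. The loss does not depend on the perturbation, so its EVaR equals its value and $r_{\mathcal D}(f)=100$. With probability $1/2$ we have $y_1=1$, and then $R_{1,M}(f)=100\ln2<70$. The gap exceeds $30$, whereas $3B\varepsilon=3e^2\sqrt{\ln2}<19$. ∎

## 6 Conclusion

The PRASS bound omits the bias of its inner Monte Carlo average, and its confidence term has the wrong scale. A corrected bound follows from a comparison of increments, one concentration step and the inequality $\ln t\le t-1$. It holds for all parameters and gives the printed bound under (2). In general, order $\sqrt N$ perturbations per input are necessary for the printed bound.

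## References

[Ahmadi-Javid, 2012] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155, 2012.

[Aminian *et al.*, 2024] G. Aminian, A. R. Asadi, T. Li, A. Beirami, G. Reinert, and S. N. Cohen. Generalization and robustness of the tilted empirical risk. arXiv:2409.19431, 2024.

[Bartlett *et al.*, 2002] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

[Boucheron *et al.*, 2003] S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 31, 2003.

[Hu *et al.*, 2020] Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 30, 2020. arXiv:1905.11957.

[Koltchinskii, 2001] V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47, 2001.

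[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Li *et al.*, 2023] T. Li, A. Beirami, M. Sanjabi, and V. Smith. On tilted losses in machine learning: Theory and applications. *Journal of Machine Learning Research*, 24, 2023.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[Sadana *et al.*, 2024] U. Sadana, E. Delage, and A. Georghiou. Mitigating optimistic bias in entropic risk estimation and optimization. arXiv:2409.19926, 2024.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Wang *et al.*, 2021] B. Wang, S. Webb, and T. Rainforth. Statistically robust neural network classification. In *Proceedings of UAI*, 2021. arXiv:1912.04884.

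[Zhang *et al.*, 2024] T. Zhang, Y. Zhang, R. Mu, J. Liu, J. Fieldsend, and W. Ruan. PRASS: Probabilistic risk-averse robust learning with stochastic search. In *Proceedings of IJCAI*, pages 559–567, 2024.

## Appendix A: Proof of the Main Bound

### A.1 Proof of Lemma 1

Replace $a_i$ by $b_i$ one index at a time. Fix the signs other than $\sigma_i$, and let $A(f)$ be the sum of the other terms. By symmetry in $f$ and $g$,

$$
2\,\mathbb E_{\sigma_i}\sup_f\{A(f)+\sigma_ia_i(f)\}
=\sup_{f,g}\big\{A(f)+A(g)+|a_i(f)-a_i(g)|\big\}.
$$

The replacement cannot decrease the right-hand side. ∎

### A.2 Proof of Lemma 2

Put $\Phi=\sup_f\{\mathbb Eh_f(Z)-\frac1N\sum_ih_f(Z_i)\}$ and $\rho=\mathrm{Rad}[h_f(Z_i)]$. Let $(\widetilde Z_i)$ be an independent copy of the sample. Exchanging $Z_i$ with $\widetilde Z_i$ preserves the joint law, so

$$
\mathbb E\Phi\le\mathbb E\sup_f\frac1N\sum_i\big(h_f(\widetilde Z_i)-h_f(Z_i)\big)
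=\mathbb E\sup_f\frac1N\sum_i\sigma_i\big(h_f(\widetilde Z_i)-h_f(Z_i)\big)\le2\,\mathbb E\rho.
$$

Changing $Z_i$ moves $\Phi$ by at most $b/N$. The same holds for $2\rho$. Indeed, with $A(f)=\sum_{j\ne i}\sigma_jh_f(Z_j)$, the bounds $0\le h_f\le b$ give

$$
2\sup_fA(f)\le\sup_f\{A(f)+h_f(Z_i)\}+\sup_f\{A(f)-h_f(Z_i)\}\le2\sup_fA(f)+b.
$$

Averaged over the signs, the middle expression is $2N\rho$, and the outer expressions do not involve $Z_i$. Thus $\Phi-2\rho$ has nonpositive mean and differences at most $2b/N$. McDiarmid's inequality gives $\Phi-2\rho\le2b\varepsilon$ with probability at least $1-\delta$. ∎

### A.3 Proof of Theorem 1

**Fluctuation.** Let $h_f=\zeta^{-1}\ln u_f\in[0,c]$. Then

$$
\mathrm{Rad}[h_f(Z_i)]
\le\frac1\zeta\mathrm{Rad}[u_f(Z_i)]
\le\frac1{\zeta M}\sum_{m=1}^M\mathrm{Rad}\big[e^{\zeta\mathcal L(f(\mathbf x'_{i,m}),y_i)}\big]
\le\Gamma B\,\overline{\mathrm{Rad}}. \tag{4}
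$$

The first step is Lemma 1, since $\ln$ is 1-Lipschitz on $[1,\infty)$. The second bounds the supremum of a sum by the sum of the suprema. The third is Lemma 1, since $a\mapsto e^{\zeta\mathcal L(a,y)}$ is $\zeta B\Gamma$-Lipschitz.

Now $R_{N,M}(f)=\zeta^{-1}\ln(1/\gamma)+\frac1N\sum_ih_f(Z_i)$. By Lemma 2, with probability at least $1-\delta$, every $f$ satisfies

$$
\mathbb ER_{N,M}(f)-R_{N,M}(f)\le2\Gamma B\,\overline{\mathrm{Rad}}+2c\varepsilon. \tag{5}
$$

**Bias.** Fix $f$ and condition on $(\mathbf x,y)$. Then $u=u_f(Z)$ is an average of $M$ i.i.d. variables in $[1,B]$. If $\mu$ is their mean, the variance of $u$ is at most $(B\mu-\mu^2)/M\le\mu(B-1)/M$. Since $u\ge1$,

$$
\ln\frac\mu u\le\frac\mu u-1=\frac{\mu-u}{\mu}+\frac{(\mu-u)^2}{\mu u}\le\frac{\mu-u}{\mu}+\frac{(\mu-u)^2}{\mu}.
$$

So the conditional mean of $\ln(\mu/u)$ is at most $(B-1)/M$. Taking $t=\zeta$ in Definition 1 and averaging over $(\mathbf x,y)$ gives

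$$
r_{\mathcal D}(f)-\mathbb ER_{N,M}(f)\le\frac1\zeta\,\mathbb E\ln\frac\mu u\le\frac{B-1}{\zeta M}. \tag{6}
$$

Adding (5) and (6) proves (1). ∎

## Appendix B: Proofs of the Consequences

**Corollary 1.** Since $\zeta\Gamma\le e^{\zeta\Gamma}$, the first term of (1) is at most the first term of (P). The conditions (2) say that $c\le B$ and $1/(\zeta M)\le\varepsilon$. The other two terms of (1) therefore sum to at most $2B\varepsilon+B\varepsilon=3B\varepsilon$. ∎

**Proposition 1(i).** The blocks are still i.i.d., which is the only sampling assumption used for (5). Now $u=\mu$, so the middle term of (6) is zero. The comparison with (P) is as in Corollary 1. ∎

**Proposition 1(ii).** Write $\widehat u_f=\frac1N\sum_iu_f(Z_i)$. Taking $t=\zeta$ and using Jensen's inequality gives $r_{\mathcal D}(f)\le\zeta^{-1}\ln(\mathbb Eu_f/\gamma)$. Both $\mathbb Eu_f$ and $\widehat u_f$ are at least 1, so

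$$
r_{\mathcal D}(f)-\widetilde R(f)\le\zeta^{-1}\max\{0,\ \mathbb Eu_f-\widehat u_f\}.
$$

Apply Lemma 2 to $u_f-1\in[0,B-1]$. Subtracting a constant does not change the complexity, which by (4) is at most $\zeta\Gamma B\,\overline{\mathrm{Rad}}$. This proves the bound. The comparison with (P) follows from $\zeta\Gamma\le e^{\zeta\Gamma}$ and $(B-1)/\zeta\le B\min\{c,1/\zeta\}$. ∎
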